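# THE k-NEAREST NEIGHBORS LOCAL LINEAR CONDITIONAL MODE UNDER AN ARBITRARY LAW OF THE INDEX: A COUNTEREXAMPLE AND SHARP LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the conditional mode in the functional single index model, with a known index and independent observations, when the law of the index is arbitrary. For any sequence $\varepsilon_n\to0$ we construct an atomless law under which the k-nearest neighbors local linear estimator is inconsistent at almost every point, however the number of neighbors $k\le\varepsilon_nn$ and the response bandwidth $h\le\varepsilon_n$ are chosen. We then consider conditional densities with three bounded derivatives and a nondegenerate mode, and compare the pointwise minimax risk with the rate expected from local linear smoothing. In the worst case over all laws, and for large $n$, their ratio exceeds $t$ on a set of probability of order $t^{-5}$. For nondecreasing $\psi_n\ge2$, the ratio is $O(\psi_n)$ almost everywhere for every law if and only if $\sum_n(n\psi_n^5\log\psi_n)^{-1}<\infty$. One estimator, which does not know the law, attains both upper bounds. The minimax results extend to every integer smoothness $\alpha\ge3$, with $(2\alpha-1)/(\alpha-2)$ in place of $5$.

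**Keywords:** Conditional mode, Local linear estimation, k-Nearest Neighbors (k-NN), Single functional index model, Small ball probability, Minimax lower bound, Integral test.

## 1. Introduction

In nonparametric functional statistics, rates of convergence at a point are expressed through the small ball probability $\phi$ of the covariate [7]. Two refinements of the local constant estimator (LCE) are widely used. The k-NN method adapts the radius of the ball to the data [4]. The local linear estimator (LLE) reduces the bias [2]. They were combined for the conditional density and mode in [5], and in the single index model by Bouanani and Mohammedi [3].

The case made in [3] for this combination, the k-NN-LLE, is that it has bias of order $\phi^{-1}(k/n)^2$ rather than $\phi^{-1}(k/n)$, keeps the variance of the LCE, and suits heterogeneous data. The theory in [3] assumes that $\phi(tr)/\phi(r)$ converges as $r\to0$ and that the design is asymptotically balanced around the target point. These are hypotheses (H1)(i) and (H3) there. We ask how much of this gain survives without them, at typical points of the design.

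For local averages, such conditions are known to be largely unnecessary. Stone [17] proved the universal consistency of k-NN regression, and Guerre [10] and Kpotufe [13] obtained design-dependent rates for Lipschitz regression. Lower bounds in terms of small ball probabilities are given by Mas [14].

Beyond Lipschitz smoothness, the pointwise results known to us need a regular design. Gaïffas [8] finds the minimax regression rate for regularly varying design densities, and Portier [15] studies the k-NN-LLE when the design has a positive density. Distribution-free results concern integrated risk. They use trimmed or constrained local fits [17, 12] or piecewise polynomials [11]. It is also known that rare samples can make the unconditional variance of the LLE infinite [16].

We obtain three results.

1. For suitable deterministic tuning, the k-NN-LCE and the LLE with a fixed radius are each consistent at a random point, for every atomless law of the index on $[0,1]$. Their combination is not. Under the law of Theorem 4.1, with probability tending to one, the k-NN-LLE gives negative weight to every neighbor but the first. It then returns that neighbor's response, up to $h$, whenever this response lies in the search interval.
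2. For three times differentiable conditional densities with a nondegenerate mode, another estimator attains the expected rate under every law, up to a factor $t$, outside a set of points of probability $O(t^{-5})$. No estimator improves the exponent $5$ (Theorem 4.2).
3. At a fixed typical point, some laws force an unbounded loss on every estimator. An integral test gives its exact worst-case size (Theorem 4.3). A factor $(\log n)^{1/5}$ is not always enough, whereas $(\log n)^{1/5}(\log\log n)^\eta$ is enough for every $\eta>0$.

To our knowledge, no such sharp comparison between the small ball function and the pointwise minimax risk was available for arbitrary designs at this smoothness.

Section 2 presents the model and the estimators, and Section 3 the hypotheses. Section 4 states the results and reduces them to lemmas. The two singular designs are built in Section 5, and the lemmas are proved in Section 6.

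## 2. Model and estimators

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. in $\mathbb F\times\mathbb R$, where $\mathbb F$ is a separable Hilbert space. Fix a known $\theta\ne0$. Put $U=\langle X,\theta\rangle$ and $U_i=\langle X_i,\theta\rangle$, and let $\nu$ be the law of $U$. Every law on $\mathbb R$ can occur: take $X=U\theta/\|\theta\|^2+X^\perp$ with any $X^\perp$ orthogonal to $\theta$.

Given $X$, the response has density $g(U,\cdot)$. At a curve $x$ with $\langle x,\theta\rangle=u$, the target is
$$\mu(u)=\operatorname*{arg\,max}_{y\in S}g(u,y),\qquad S=[-\tfrac12,\tfrac12].$$
Let $(U_{(i)},Y_{(i)})$ be the sample ordered by $|U_i-u|$, with ties broken by index, and let $\mathbb H_k=|U_{(k)}-u|$.

### 2.1. The k-NN-LLE

For $i\le k$, let $\kappa_i$ be proportional to $K(|U_{(i)}-u|/\mathbb H_k)$, with $\sum\kappa_i=1$. Put $\bar U=\sum\kappa_iU_{(i)}$ and $\sigma^2=\sum\kappa_i(U_{(i)}-\bar U)^2$. With the locating function $\beta_i=U_i-u$, the estimator (2.3) of [3] is
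$$\widehat g(y)=\frac1h\sum_{i=1}^kW_i\,\Gamma\Big(\frac{y-Y_{(i)}}h\Big),\qquad W_i=\kappa_i\Big(1+\frac{(u-\bar U)(U_{(i)}-\bar U)}{\sigma^2}\Big).\tag{2.1}$$
Here $\Gamma$ is the kernel written $\delta^{(1)}$ in [3]. Let $\widehat\mu_{k,h}(u)$ be any maximizer of $\widehat g$ on $S$.

The k-NN-LCE uses $W_i=\kappa_i$. The fixed radius LLE replaces $\mathbb H_k$ by a deterministic $r$ and uses all observations within distance $r$ of $u$.

### 2.2. A two-bandwidth estimator

Fix an integer $\alpha\ge3$ and a kernel $\Lambda$. Put $\Lambda'_h(y)=h^{-2}\Lambda'(y/h)$ and $h_k=k^{-1/(2\alpha+1)}$. For $w\in\mathbb R^n$, $1\le k\le n$ and $h\ge h_k$, we estimate $\partial_yg(u,y)$ by
$$\widetilde f(y)=\sum_{i=1}^nw_i\Lambda'_h(y-Y_i)+\frac1k\sum_{i=1}^k(\Lambda'_{h_k}-\Lambda'_h)(y-Y_{(i)}).\tag{2.2}$$
The bias-correcting weights $w$ act only at the coarse bandwidth $h$. A plain k-NN average supplies the finer detail, as in sparse grid combinations.

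The parameters are chosen from the covariates alone, through
$$\begin{aligned}B(w,k,h)={}&\sum_{l=0}^{\alpha-2}\Big|\sum_iw_i(U_i-u)^l-\mathbb 1_{\{l=0\}}\Big|+\sum_i|w_i||U_i-u|^{\alpha-1}\\&+h^{-3/2}\|w\|_2+\mathbb H_kh^{\alpha-2}+h_k^{\alpha-1}.\end{aligned}\tag{2.3}$$
We take the first triple, in a fixed countable dense set, for which $B\le2\inf B$. Following the rearrangement idea of [6], we define
$$\widetilde\mu(u)=-\tfrac12+\operatorname{Leb}\{y\in S:\widetilde f(y)>0\}.\tag{2.4}$$
This estimator uses $\alpha$ but not $\nu$.

## 3. Hypotheses and notations

**(A1)** *On the conditional density.* The function $g$ belongs to the class $\mathcal G$ of conditional densities that are $C^\alpha$ on $\mathbb R^2$, have all partial derivatives of orders $0,\dots,\alpha$ bounded by $L$, and satisfy
$$(y-\mu(u))\,\partial_yg(u,y)\le-L^{-1}(y-\mu(u))^2\qquad(u\in\mathbb R,\ y\in S).\tag{3.1}$$
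We fix $L\ge5+\max_{l\le\alpha}\|g_0^{(l)}\|_\infty$, where $g_0$ is the standard normal density.

**(A2)** *On the kernels $K$ and $\Gamma$.* The kernel $K$ lies between two positive constants on $[0,1]$. The kernel $\Gamma$ is a $C^1$ probability density supported in $[-1,1]$.

**(A3)** *On the kernel $\Lambda$.* It is $C^1$ and supported in $[-1,1]$, with $\int\Lambda=1$ and $\int s^l\Lambda(s)\,ds=0$ for $1\le l\le\alpha-2$.

These hypotheses are in force throughout. After rescaling, the kernels of [3] satisfy (A2), and also (A3) with $\Lambda=\Gamma$ when $\alpha=3$. The positive constants $c,C$ depend only on $\alpha$, $L$ and the kernels. For an interval $Q$, we write $3Q$ for the union of $Q$ and its two adjacent translates.

Put $\phi_u(r)=\nu([u-r,u+r])$ and
$$b_n(u)=\min\{r>0:n\phi_u(r)r^{2\alpha+1}\ge1\},\qquad\rho_n(u)=\min(1,b_n(u))^{\alpha-1},\qquad\gamma=\frac{2\alpha-1}{\alpha-2}.$$
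The local linear case is $\alpha=3$, for which $\gamma=5$. In that case, if $b_n(u)\le1$,
$$\rho_n(u)\asymp\inf_{0<k\le n,\ h>0}\big\{\phi_u^{-1}(k/n)^2+h^2+(kh^3)^{-1/2}\big\},$$
where $\phi_u^{-1}$ is the generalized inverse. So $\rho_n$ is the rate that the local linear bias and the local constant variance would deliver together.

We compare it with the risks
$$\mathcal R_n(u)=\inf_T\sup_{g\in\mathcal G}\mathbb E|T-\mu(u)|\ \le\ \widetilde{\mathcal R}_n(u)=\sup_{g\in\mathcal G}\mathbb E|\widetilde\mu(u)-\mu(u)|.$$
The infimum is over all estimators. They may use the whole curves and the law of $X$.

## 4. Main Results

### 4.1. Inconsistency of the k-NN-LLE

**Theorem 4.1.** *For every positive sequence $\varepsilon_n\to0$ there is an atomless law $\nu$ on $[0,1]$ with the following property. Let $g\in\mathcal G$, and take the random target point $u=U$. With probability tending to one, either $Y_{(1)}\notin S$ or*
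$$|\widehat\mu_{k,h}(U)-Y_{(1)}|\le h\qquad\text{for all }2\le k\le\varepsilon_nn\text{ and all }0<h\le\varepsilon_n.\tag{4.1}$$
*Consequently, for any choice of $(k,h)$ in this range, even a data-dependent one, $\widehat\mu_{k,h}(u)$ fails to converge in probability to $\mu(u)$ for $\nu$-almost every $u$.*

The proof rests on the following lemma.

**Lemma 4.1.** *Suppose $n^{-1/2}\le\varepsilon_n\to0$, and let $\nu$ be the law of Section 5.1. With probability tending to one, there is a real $z$ such that*
$$0<U_{(1)}-z\le2n^{-2}(U-z),\qquad0<U_{(i)}-z\le2n^{-2}(U_{(1)}-z)\quad(2\le i\le\varepsilon_nn).$$

*Proof of Theorem 4.1.* Enlarging $\varepsilon_n$, we may assume $\varepsilon_n\ge n^{-1/2}$. Work on the event of Lemma 4.1. The weights are invariant under affine maps of the index, so we may take $z=0$ and $U_{(1)}=1$. Then
$$U\ge n^2/2,\qquad0<\sigma^2\le1,\qquad\kappa_1\le\bar U\le\kappa_1+2n^{-2}.$$
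By (2.1),
$$W_i=\frac{U-\bar U}{\sigma^2}\,\kappa_i\Big(U_{(i)}-\bar U+\frac{\sigma^2}{U-\bar U}\Big).$$
The last bracket equals $1-\kappa_1+O(n^{-2})$ for $i=1$, and $-\kappa_1+O(n^{-2})$ for $i\ge2$. By (A2), $\kappa_i\asymp1/k$ and $1-\kappa_1\ge c$. Hence there is a constant $C_0$ such that, for large $n$ and all $k$ in the range,
$$W_1>0,\qquad-C_0W_1/k\le W_i<0\quad(2\le i\le k).\tag{4.2}$$
In particular, $\widehat g(y)\le0$ whenever $|y-Y_{(1)}|\ge h$.

Given the covariates and $Y_{(1)}$, the indicators $I_i=\mathbb 1\{|Y_{(i)}-Y_{(1)}|\le2\varepsilon_n\}$, $i\ge2$, are independent with means at most $4L\varepsilon_n$. Dominate them by i.i.d. Bernoulli variables, whose averages form a reverse martingale. Doob's inequality gives
$$\mathbb P\Big(\max_{2\le k\le n}\frac1k\sum_{i=2}^kI_i\ge\frac1{C_0}\Big)\le4C_0L\varepsilon_n.$$
Also, $Y_{(1)}$ is within $\varepsilon_n$ of an endpoint of $S$ with probability at most $4L\varepsilon_n$.

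Exclude these two events and suppose $Y_{(1)}\in S$. Let $s^*$ maximize $\Gamma$. Then $y^*=Y_{(1)}+hs^*$ lies in $S$, and
$$h\,\widehat g(y^*)\ge W_1\Gamma(s^*)\Big(1-\frac{C_0}k\sum_{i=2}^kI_i\Big)>0.$$
This proves (4.1).

Along a subsequence, the conditional probability of the exceptional event given $U=u$ tends to zero for $\nu$-almost every $u$. For $u$ in the support of $\nu$ we have $U_{(1)}\to u$. Thus, for almost every $u$,
$$\limsup_n\mathbb P\big(|\widehat\mu_{k,h}(u)-\mu(u)|>\tfrac14\big)\ge\int_{\{y\in S:\,|y-\mu(u)|>1/4\}}g(u,y)\,dy.$$
The integral is positive, because (3.1) forces $g(u,\cdot)>0$ in the interior of $S$. □

In this example all the neighbors lie on one side of $U$. The theorem therefore also holds for the nonnegative locating function $\beta_i=|U_i-u|$. The next elementary proposition shows that the failure comes from combining the two methods.

**Proposition 4.1.** *Let $\nu$ be any atomless law on $[0,1]$, let $g\in\mathcal G$, and let $h\to0$. With deterministic tuning parameters, the error at the random point $U$ tends to zero in probability:*

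*(i) for the k-NN-LCE, if $k/n\to0$ and $kh^2\to\infty$;*

*(ii) for the fixed radius LLE, if $r\to0$ and $nrh^2\to\infty$.*

### 4.2. What the best estimator can achieve

**Theorem 4.2.**

*(i) For all $\nu$, $n$ and $u$, we have $\mathcal R_n(u)\ge c\rho_n(u)$.*

*(ii) For all $\nu$, $n$ and $t\ge1$, we have $\widetilde{\mathcal R}_n(u)\le Ct\rho_n(u)$ outside a set of $\nu$-measure at most $Ct^{-\gamma}$.*

*(iii) For all $t\ge1$ and $n\ge(4t^{1/(\alpha-2)})^{2\alpha+1}$, there is an absolutely continuous law $\nu$ on $[0,1]$ such that $\mathcal R_n(u)\ge ct\rho_n(u)$ on a set of $\nu$-measure at least $ct^{-\gamma}$.*

Every law on $\mathbb R$ satisfies $\liminf_{r\to0}\phi_u(r)/r>0$ for $\nu$-almost every $u$. For $\alpha=3$, part (ii) thus gives $\widetilde\mu(U)-\mu(U)=O_{\mathbb P}(n^{-1/4})$ under every law, including that of Theorem 4.1.

The exceptional set in (ii) changes with $n$, and a fixed point may belong to it infinitely often. The next theorem measures this effect exactly.

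**Theorem 4.3.** *Let $\psi_n\ge2$ be nondecreasing, and consider the series*
$$\sum_{n\ge1}\frac1{n\,\psi_n^{\gamma}\log\psi_n}.\tag{4.3}$$

*(i) If it converges, then for every law $\nu$,*
$$\lim_{n\to\infty}\frac{\widetilde{\mathcal R}_n(u)}{\psi_n\rho_n(u)}=0\qquad\text{for }\nu\text{-almost every }u.$$

*(ii) If it diverges, then there is an atomless law $\nu$ on $[0,1]$ such that*
$$\limsup_{n\to\infty}\frac{\mathcal R_n(u)}{\psi_n\rho_n(u)}=\infty\qquad\text{for }\nu\text{-almost every }u.$$

The proofs use one definition and four lemmas. Put $D=\alpha-1$. Call $u$ **$(r,m)$-regular** if there is a measurable function $\omega$, vanishing outside $[u-r,u+r]$, such that
$$|\omega|\le\frac1m,\qquad\int|\omega|\,d\nu\le D,\qquad\int\omega P\,d\nu=P(u)$$
for every polynomial $P$ of degree at most $\alpha-2$.

**Lemma 4.2.** *For every $\nu$, every interval $Q$ of length $r$ and every $m>0$, all points of $Q$ outside a set of $\nu$-measure at most $4Dm$ are $(r,m)$-regular.*

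**Lemma 4.3.** *Let $t\ge1$ and $b=b_n(u)\le1$. Suppose that $u$ is $(r,m)$-regular, with*
$$r\le2t^{1/(\alpha-1)}b,\qquad nm\ge t^{-\gamma}(2b)^{-(2\alpha+1)}.$$
*Then $\widetilde{\mathcal R}_n(u)\le Ctb^{\alpha-1}$.*

**Lemma 4.4.** *(a) We always have $\mathcal R_n(u)\ge c\rho_n(u)$.*

*(b) Let $\tau\ge4$, $0<r\le1/\tau$ and $p=\tau^{-(2\alpha-1)}$. Suppose that the restriction of $\nu$ to $(z-\tau r,z+\tau r)$ consists of mass $(1-p)M$ in $[z,z+pr]$ and mass $pM$ in $[z+r,z+2r]$. If $1\le nMr^{2\alpha+1}\le2$, then*
$$\mathcal R_n(u)\ge c\,\tau^{\alpha-2}\rho_n(u)\qquad\text{for all }u\in[z+r,z+2r].$$

**Lemma 4.5.** *Let $2\le T_0\le T_1\le\cdots$ tend to infinity. Let $0=j_1<j_2<\cdots$ be integers with $j_{i+1}-j_i\asymp\log T_{j_i}$. Then*
$$\sum_iT_{j_i}^{-\gamma}<\infty\iff\sum_j\frac{T_j^{-\gamma}}{\log T_j}<\infty.$$
*Moreover, the terms of the first series with $T_{j_{i+1}}>2T_{j_i}$ always have a finite sum.*

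*Proof of Theorem 4.2.* Part (i) is Lemma 4.4(a).

For (ii), put $m_j=2^{j(2\alpha+1)}/n$. For a half-open dyadic interval $Q$ of length $2^{-j}$, $j\ge0$, write $m(Q)=m_j$, and call $Q$ *heavy* if $\nu(Q)\ge m(Q)/3$.

There are finitely many heavy intervals. Each contains a minimal one, and the minimal ones are disjoint. Passing from an interval to its parent divides $m$ by $2^{2\alpha+1}$. Hence
$$\sum_{Q\text{ heavy}}m(Q)\le2\sum_{Q\text{ minimal heavy}}m(Q)\le6.\tag{4.4}$$
Apply Lemma 4.2, with $m=t^{-\gamma}m(Q)$, to every heavy interval $Q$ and to its two neighbors. By (4.4), the union $E$ of the exceptional sets satisfies $\nu(E)\le72Dt^{-\gamma}$.

Let $u\notin E$ and $b=b_n(u)$. If $b>1$, the claim is trivial, since the error is at most $1$. Otherwise choose $j\ge0$ with $2^{-j-1}<b\le2^{-j}$, and let $Q\ni u$ be dyadic of length $2^{-j}$. Then $\nu(3Q)\ge\phi_u(b)\ge m_j$, so $Q$ or one of its neighbors is heavy. Therefore $u$ is $(2^{-j},t^{-\gamma}m_j)$-regular, and Lemma 4.3 applies.

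For (iii), take $\tau=4t^{1/(\alpha-2)}$, $r=n^{-1/(2\alpha+1)}$ and $p=\tau^{-(2\alpha-1)}=4^{-(2\alpha-1)}t^{-\gamma}$. Let
$$\nu=(1-p)\,\mathrm{Unif}[0,pr]+p\,\mathrm{Unif}[r,2r].$$
Lemma 4.4(b), with $z=0$ and $M=1$, gives the claim on $[r,2r]$. □

*Proof of Theorem 4.3.* (i) Put $T_j=\psi_{2^j}$. By Cauchy condensation, $\sum_jT_j^{-\gamma}/\log T_j<\infty$, and in particular $T_j\to\infty$. Define
$$j_1=0,\qquad j_{i+1}=j_i+\Big\lceil\frac{\log_2T_{j_i}}{\alpha-1}\Big\rceil.$$
Apply Lemma 4.2 to every dyadic interval $Q$ of length $2^{-j_i}$ and positive mass, with $m=T_{j_i}^{-\gamma}\nu(3Q)$. The union $E_i$ of the exceptional sets and of the dyadic intervals of that length and zero mass satisfies $\nu(E_i)\le12DT_{j_i}^{-\gamma}$. By Lemma 4.5 and the Borel–Cantelli lemma, almost every $u$ lies in only finitely many $E_i$.

Fix such a $u$ in the support of $\nu$, so that $b=b_n(u)\to0$. For large $n$, choose $i$ with $2^{-j_{i+1}}<b\le2^{-j_i}$. Then $u\notin E_i$. If $Q\ni u$ is dyadic of length $2^{-j_i}$, we have
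$$2^{-j_i}\le2T_{j_i}^{1/(\alpha-1)}b,\qquad n\nu(3Q)\ge n\phi_u(b)\ge b^{-(2\alpha+1)}.$$
Lemma 4.3 gives $\widetilde{\mathcal R}_n(u)\le CT_{j_i}\rho_n(u)$. Since $2^{j_i}\le1/b\le n$, we have $T_{j_i}\le\psi_n$.

The upper limit of the ratio in (i) is therefore at most $C$ almost everywhere, and $C$ does not depend on $\psi$. Apply this to $\max(2,\psi_n/q)$ for $q=1,2,\dots$ to obtain the limit $0$.

(ii) The law is constructed and analyzed in Section 5.2. □

## 5. Examples

### 5.1. A law on which the k-NN-LLE extrapolates

Let $n^{-1/2}\le\varepsilon_n\to0$. We define integers $N_s$ and $n_s$ recursively, starting from $N_1=n_0=1$. Given $N_s$, put $\pi_s=1/(s(s+1)N_s)$. Choose $n_s>n_{s-1}$ such that
$$2\varepsilon_n\le s^{-2}\pi_s^{\,s^2}\qquad\text{for all }n\ge n_s,\tag{5.1}$$
and put $N_{s+1}=n_s^3$.

Split the positive integers, which we call digits, into consecutive blocks of sizes $N_1,N_2,\dots$ Give each digit of block $s$ the probability $\pi_s$. The blocks with index at least $s$ then have total probability $1/s$.

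For a digit $a$, put
$$e_a=\frac1{(a+3)!},\qquad F_a(v)=e_a+e_{a+1}v,\qquad J_a=F_a([0,1])\subset[e_a,\tfrac65e_a].$$
With i.i.d. digits $A_1,A_2,\dots$, let $\nu$ be the law of
$$\lim_{l\to\infty}F_{A_1}\circ\cdots\circ F_{A_l}(0).$$
The intervals $J_a$ are disjoint and every digit has probability at most $1/2$. Hence $\nu$ is atomless.

Call $F_{a_1}\circ\cdots\circ F_{a_l}([0,1])$ a *cylinder*. Its *children* are obtained by appending one digit. Since $e_a\ge5e_{a+1}$, each $J_a$ is at distance at least $e_{a+1}$, its own length, from all the others. By induction, every cylinder is separated from the mass outside it by at least its own length.

### 5.2. A law that is hard for every estimator

We prove Theorem 4.3(ii). Suppose that (4.3) diverges, and put $\Psi_j=\psi_{2^{(2\alpha+2)j}}$. By condensation, $\sum_j\Psi_j^{-\gamma}/\log\Psi_j=\infty$. The same holds with $q\Psi_j$ in place of $\Psi_j$, for any constant $q\ge1$. Letting the multiplier grow slowly, we find a nondecreasing sequence $T_j\ge4^{\alpha-2}$ with
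$$T_j/\Psi_j\to\infty,\qquad\sum_jT_j^{-\gamma}/\log T_j=\infty.$$
Starting from $j_1=0$, define
$$\ell_i=\Big\lceil\frac{\log_2T_{j_i}}{\alpha-2}\Big\rceil,\qquad j_{i+1}=j_i+2\alpha\ell_i,$$
$$\tau_i=2^{\ell_i},\qquad p_i=\tau_i^{-(2\alpha-1)},\qquad R_i=2^{-j_i},\qquad r_i=R_i/\tau_i.$$
Then $\tau_i\ge4$, $p_i\asymp T_{j_i}^{-\gamma}$, and
$$R_{i+1}=p_ir_i,\qquad\sum_{l\ge i}r_l\le\tfrac43r_i\le\tfrac13R_i.\tag{5.2}$$
Let $\nu$ be the law of $\sum_i\xi_ir_i$, where the $\xi_i$ are independent Bernoulli$(p_i)$ variables.

By Lemma 4.5, $\sum p_i=\infty$, even when the sum is restricted to the indices with $T_{j_{i+1}}\le2T_{j_i}$. Since $p_i\le1/2$, the law $\nu$ is atomless. By the second Borel–Cantelli lemma, almost every $u$ has $\xi_i=1$ for infinitely many of these indices.

Fix such a $u$ and such an $i$. Put $z=\sum_{l<i}\xi_lr_l$, and let $M$ be the probability of the prefix $(\xi_1,\dots,\xi_{i-1})$. By (5.2):

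- a point whose digits first differ from this prefix at position $l<i$ is at distance at least $r_l-R_{l+1}/3\ge R_i=\tau_ir_i$ from $z$;
- the points with this prefix and $i$-th digit $0$ lie in $[z,z+p_ir_i]$ and have mass $(1-p_i)M$;
- the points with this prefix and $i$-th digit $1$, among them $u$, lie in $[z+r_i,z+2r_i]$ and have mass $p_iM$.

Take $n=\lceil M^{-1}r_i^{-(2\alpha+1)}\rceil$. Lemma 4.4(b) gives
$$\mathcal R_n(u)/\rho_n(u)\ge c\tau_i^{\alpha-2}\ge cT_{j_i}\ge\tfrac c2T_{j_{i+1}}.$$
On the other hand, $M\ge\prod_{l<i}p_l\ge R_i\ge2R_{i+1}$ and $r_i\ge R_{i+1}$. Hence $n\le R_{i+1}^{-(2\alpha+2)}$, and so $\psi_n\le\Psi_{j_{i+1}}$. Along these indices $n\to\infty$, and
$$\frac{\mathcal R_n(u)}{\psi_n\rho_n(u)}\ge\frac c2\,\frac{T_{j_{i+1}}}{\Psi_{j_{i+1}}}\longrightarrow\infty.\qquad\square$$

## 6. Appendix

*Proof of Lemma 4.1.* Choose $s$ with $n_s\le n<n_{s+1}$, so that $s\to\infty$. Let $a=A_l$ be the first digit of $U$ that lies in a block of index $s'>s$. For $s\ge2$,
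$$\mathbb P(l>s^2)=\Big(1-\frac1{s+1}\Big)^{s^2},\qquad\mathbb P(s'=s+1)=\frac1{s+2},\qquad\mathbb P(s'\ge s^2)=\frac{s+1}{s^2}.$$
Given $s'\ge s+2$, the digit $a$ is uniform on a block of size at least $n_{s+1}^3>n^3$. So, with probability tending to one,
$$l\le s^2,\qquad s+2\le s'<s^2,\qquad a\ge n^2.$$

Condition on such a value of $U$. Let $Q$ be the cylinder of $(A_1,\dots,A_{l-1})$, and let $z$ be its left endpoint. The children of $Q$ with digit greater than $a$ have total mass at least $\pi_s^{\,s^2}s^{-2}$, which is at least $2\varepsilon_n$ by (5.1). Since $n\varepsilon_n\to\infty$, they contain at least $\varepsilon_nn$ sample points with probability tending to one.

Each child with digit at least $a$ has mass at most $n^{-3}$. Outside an event of probability at most $n^{-2}+n^{-1}$, child $a$ therefore contains no sample point, and no child with a larger digit contains two.

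Rescale $Q$ to $[0,1]$. The children with larger digits are within distance $\frac65e_a$ of $U$. Those with smaller digits are at distance at least $e_{a-1}-\frac65e_a>3e_a$. The mass outside $Q$ is at distance at least $1$.

Hence the first $\lfloor\varepsilon_nn\rfloor$ neighbors lie in distinct children, with increasing digits greater than $a$. Finally, if $v\in J_{a'}$ and $v'\in J_{a''}$ with $a''>a'\ge n^2$, then $0<v'/v\le\frac65(a'+4)^{-1}\le2n^{-2}$. □

*Proof of Proposition 4.1.* Consider weights $W_i$ that depend only on the covariates, sum to one, and vanish beyond distance $r$ from $u$. Condition on the covariates and put $Z=\widehat g-\mathbb E\widehat g$. Then
$$\mathbb EZ(y)^2\le Ch^{-1}\sum W_i^2,\qquad\mathbb EZ'(y)^2\le Ch^{-3}\sum W_i^2.$$
Since $\sup_SZ^2\le\int_SZ^2+2\int_S|ZZ'|$, we obtain
$$\mathbb E\sup_S|\widehat g-g(u,\cdot)|\le C\Big(h^{-1}\|W\|_2+r\|W\|_1+h\Big).\tag{6.1}$$
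By (3.1), it suffices that this bound tends to zero in probability. In case (i) it does, because $\|W\|_1=1$, $\|W\|_2^2\le C/k$ and $\mathbb H_k\to0$ in probability.

In case (ii), cover $[0,1]$ by at most $2/r$ consecutive intervals $Q$ of length $r$, and fix $\eta>0$. From each $Q$, remove the points that have less than $\eta(\nu(3Q)+r)$ of mass in $Q$ on one of their two sides. This removes a total mass of at most $10\eta$.

For a remaining $u$, each half of $[u-r,u+r]$ has mass at least $\eta(\phi_u(r)+r)$. With probability tending to one, uniformly in such $u$, each half then contains at least $\eta nr/2$ sample points and carries $\kappa$-weight at least $c\eta$. The half on the side of $u$ opposite to $\bar U$ gives $\sigma^2\ge c\eta(u-\bar U)^2$. Therefore
$$\sum_iW_i^2/\kappa_i=1+(u-\bar U)^2/\sigma^2\le1+C/\eta.$$
As $\eta$ is arbitrary, $\|W\|_1=O_{\mathbb P}(1)$ and $\|W\|_2^2=O_{\mathbb P}(1/(nr))$. Now apply (6.1). □

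*Proof of Lemma 4.2.* We combine the classical choice of a basis of maximal volume (the barycentric spanner of [1]) with an exchangeability count of the kind used in [9].

If $\nu(Q)<2m$, there is nothing to prove. Otherwise put $N=\lfloor\nu(Q)/(2m)\rfloor$, and let $Z_0,\dots,Z_N$ be i.i.d. with law $\nu(\cdot\mid Q)$. Put $V_i=(1,Z_i,\dots,Z_i^{D-1})$.

Let $A$ be the event that $V_0$ is a combination, with coefficients in $[-1,1]$, of a linearly independent subfamily of $V_1,\dots,V_N$. On $A$, use the first such subfamily in a fixed order to write $V_0=\sum_{i\ge1}c_iV_i$. Off $A$, put $c_i=0$. The $c_i$ are measurable, $|c_i|\le1$, and $\sum|c_i|\le D\mathbb 1_A$.

Among $V_0,\dots,V_N$, choose a basis of their span with maximal absolute determinant. By Cramer's rule, every other $V_i$ has coordinates in $[-1,1]$ in this basis. So at most $D$ of the $N+1$ vectors have no representation of the above kind in terms of the others. By exchangeability, $\mathbb P(A^c)\le D/(N+1)$.

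Put $q(u)=\mathbb P(A\mid Z_0=u)$. By Markov's inequality,
$$\nu\{u\in Q:q(u)<\tfrac12\}\le\frac{2D\,\nu(Q)}{N+1}\le4Dm.$$
When $q(u)\ge\frac12$, define
$$\omega(v)=\frac{\mathbb 1_Q(v)}{q(u)\,\nu(Q)}\sum_{i=1}^N\mathbb E(c_i\mid Z_0=u,\ Z_i=v).$$
Then $|\omega|\le2N/\nu(Q)\le1/m$ and $\int|\omega|\,d\nu\le D$. For $P$ of degree at most $D-1$,
$$\int\omega P\,d\nu=\frac1{q(u)}\,\mathbb E\Big(\sum_ic_iP(Z_i)\,\Big|\,Z_0=u\Big)=P(u).\qquad\square$$

*Proof of Lemma 4.3.* **Step 1: the conditional risk is at most $CB$.** Condition on the covariates, which fixes $(w,k,h)$. Integration by parts gives
$$f_h(v,y):=\mathbb E\big(\Lambda'_h(y-Y)\mid U=v\big)=\int\Lambda(s)\,\partial_yg(v,y-hs)\,ds.$$
By (A1), the derivatives of $f_h$ in $v$ of orders $0,\dots,\alpha-1$ are bounded by $C$. By Taylor's formula, $|\sum_iw_if_h(U_i,y)-f_h(u,y)|$ is thus at most $C$ times the first line of (2.3).

Expanding in $y$ and using (A3), we also have
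$$|f_h-\partial_yg|\le Ch^{\alpha-1},\qquad|\partial_vf_h-\partial_v\partial_yg|\le Ch^{\alpha-2}.$$
As $h_k\le h$, the second bound shows that $f_{h_k}-f_h$ is $Ch^{\alpha-2}$-Lipschitz in $v$. The second sum in (2.2) therefore has mean
$$f_{h_k}(u,y)-f_h(u,y)+O(\mathbb H_kh^{\alpha-2}).$$
Adding the two means and using the first bound at $h_k$, we see that the bias of $\widetilde f(y)$ is at most $CB$.

The variance is at most $C(h^{-3}\|w\|_2^2+k^{-1}h_k^{-3})$, and $k^{-1}h_k^{-3}=h_k^{2\alpha-2}$. Hence $\mathbb E(\widetilde f(y)-\partial_yg(u,y))^2\le CB^2$ for every $y$.

If $\mathbb 1\{\widetilde f(y)>0\}\ne\mathbb 1\{y<\mu(u)\}$ for some $y\in S$, then (3.1) gives $|\widetilde f(y)-\partial_yg(u,y)|\ge|y-\mu(u)|/L$. By (2.4), Fubini's theorem and Markov's inequality,
$$\mathbb E|\widetilde\mu(u)-\mu(u)|\le\int_S\min\Big(1,\frac{CB^2}{(y-\mu(u))^2}\Big)dy\le C\min(1,B).$$
Consequently $\widetilde{\mathcal R}_n(u)\le C\,\mathbb E\min(1,\inf B)$.

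**Step 2: a good triple.** Put $N=b^{-(2\alpha+1)}$, so that $1\le N\le n\phi_u(b)$. Take $k=\lceil N/2\rceil$. Then $b\le h_k\le2b$, and Chernoff's bound gives
$$\mathbb P(\mathbb H_k>b)\le e^{-N/8}\le8b^{\alpha-1}.$$
It remains to bound $\mathbb E(B\,\mathbb 1\{\mathbb H_k\le b\})$ for a suitable $(w,h)$. Put $\tau=t^{1/(\alpha-2)}$.

If $\tau b\ge1$, give weight $1/k$ to each of the $k$ nearest neighbors and take $h=h_k$. On $\{\mathbb H_k\le b\}$ we get $B\le Cb\le Ctb^{\alpha-1}$.

If $\tau b<1$, take $w_i=\omega(U_i)/n$ and $h=\tau h_k$. Regularity gives
$$\mathbb E\|w\|_2^2\le\frac D{nm}\le C\tau^{2\alpha-1}b^{2\alpha+1}=C(tb^{\alpha-1})^2(\tau b)^3.\tag{6.2}$$
We now bound the terms of (2.3).

- For $l\le\alpha-2$, the variable $\sum_iw_i(U_i-u)^l-\mathbb 1_{\{l=0\}}$ is centered, with variance at most $r^{2l}\mathbb E\|w\|_2^2$. Since $r\le2\tau b<2$, its mean absolute value is at most $Ctb^{\alpha-1}$.
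- We have $\mathbb E\sum_i|w_i||U_i-u|^{\alpha-1}\le Dr^{\alpha-1}\le Ctb^{\alpha-1}$.
- Since $h\ge\tau b$, (6.2) gives $h^{-3/2}\mathbb E\|w\|_2\le Ctb^{\alpha-1}$.
- On $\{\mathbb H_k\le b\}$, we have $\mathbb H_kh^{\alpha-2}+h_k^{\alpha-1}\le Ctb^{\alpha-1}$. □

*Proof of Lemma 4.4.* Fix a smooth even function $\zeta$ with $0\le\zeta\le1$, equal to $1$ on $[-\frac12,\frac12]$ and vanishing outside $(-1,1)$. Put $\chi(s)=s\zeta(s)$. For $\Phi\in\{\zeta,\chi\}$, $z\in\mathbb R$ and $0<R\le1$, we compare $g_0(y)$, whose mode is $0$, with
$$g_1(v,y)=g_0(y)+\eta R^\alpha\,\Phi\Big(\frac{v-z}R\Big)\chi\Big(\frac yR\Big).$$
The perturbation has zero integral in $y$ and is supported in $|y|\le1$. Its derivatives up to order $\alpha$ are $O(\eta)$.

On $S$ we have $g_0''<-\frac14$. For a small constant $\eta$, the function $g_1$ is therefore a conditional density, $\partial_y^2g_1\le-\frac15$ on $S$, and $\partial_yg_1$ changes sign in $S$. So both densities belong to $\mathcal G$. Since $|\partial_y^2g_1|\le L$, the mode of $g_1$ satisfies
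$$|\mu_1(u)|\ge L^{-1}|\partial_yg_1(u,0)|=L^{-1}\eta R^{\alpha-1}\Big|\Phi\Big(\frac{u-z}R\Big)\Big|.$$

The Kullback–Leibler divergence between the two sample laws is at most $n$ times the $\chi^2$ divergence for one observation. It is thus at most $C\mathcal I$, where
$$\mathcal I=nR^{2\alpha+1}\int\Phi\Big(\frac{v-z}R\Big)^2d\nu(v).$$
For any estimator, two hypotheses with divergence at most $\kappa$ and targets $\Delta$ apart force a maximal absolute risk of at least $\Delta e^{-\kappa}/8$ [18, Theorem 2.2]. Hence
$$\mathcal I\le10\quad\Longrightarrow\quad\mathcal R_n(u)\ge cR^{\alpha-1}\Big|\Phi\Big(\frac{u-z}R\Big)\Big|.\tag{6.3}$$

For (a), take $\Phi=\zeta$, $z=u$ and $R=\min(1,b_n(u))$. The definition of $b_n$ gives $\mathcal I\le nR^{2\alpha+1}\nu((u-R,u+R))\le1$.

For (b), take $\Phi=\chi$ and $R=\tau r$. Then
$$\mathcal I\le nR^{2\alpha-1}M(p^2r^2+4pr^2)\le5nMr^{2\alpha+1}\le10.$$
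For $u\in[z+r,z+2r]$ we have $1/\tau\le(u-z)/R\le\frac12$. So (6.3) gives $\mathcal R_n(u)\ge c\tau^{\alpha-2}r^{\alpha-1}$. Finally, $\phi_u(2r)\ge M$ implies $b_n(u)\le2r$, and hence $\rho_n(u)\le(2r)^{\alpha-1}$. □

*Proof of Lemma 4.5.* For $s\ge1$, the set $G_s=\{j:2^s\le T_j<2^{s+1}\}$ is a finite interval of integers. A step $j_{i+1}-j_i$ that starts in $G_s$ has length of order $s$. A step that starts before $G_s$ has length $O(s)$. The number $q_s$ of indices $j_i$ in $G_s$ therefore satisfies
$$c'|G_s|/s-1\le q_s\le C'|G_s|/s+1$$
for some positive constants $c',C'$.

The two series are comparable to $\sum_s2^{-s\gamma}q_s$ and $\sum_s2^{-s\gamma}|G_s|/s$ respectively. Since $\sum_s2^{-s\gamma}<\infty$, they converge or diverge together. If $j_i\in G_s$ and $T_{j_{i+1}}>2T_{j_i}$, then $j_{i+1}\notin G_s$. This happens at most once for each $s$, which proves the last assertion. □

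## 7. Conclusion and Perspectives

The design hypotheses under which the k-NN-LLE is studied cannot simply be dropped, even at typical points and for a known single index. Without them, the estimator can reduce to the response of one neighbor. For the class $\mathcal G$, the two-bandwidth estimator recovers the expected rate in probability under every law. Theorems 4.2 and 4.3 give the exact worst-case order of the loss that remains, at a random point and at almost every fixed point.

We have not treated an estimated index, dependent observations, or adaptation to an unknown $\alpha$. Theorem 4.2 shows that the $q$-th moment of $\mathcal R_n/\rho_n$ under $\nu$ is bounded uniformly in $(\nu,n)$ for $0<q<\gamma$, and is not for $q>\gamma$. We leave the case $q=\gamma$ open.
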